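# Partial momentum refreshment on strongly log-concave targets: a sharp threshold for Randomized HMC in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riou-Durand and Vogrinc proved a mixing rate for Randomized Hamiltonian Monte Carlo (RHMC) that increases with the persistence $\alpha$ of the momentum and is largest in the Langevin limit $\alpha\to1$. We determine how far this result can be improved. We work with exact dynamics and with potentials whose Hessian lies between $m\mathbf I_d$ and $M\mathbf I_d$, and we measure mixing by the decay of the worst autocorrelation. After tuning the refreshment intensity, the worst-case rate equals $\sqrt m$ if and only if $\alpha\ge1/2$. It equals $\sqrt{m/2}$ for $\alpha=0$. For $\alpha<1/2$ it tends to $\sqrt{m(1+\alpha)/(2-\alpha)}$ as $M/m\to\infty$, the obstruction being a smoothed Laplace target. We then show that full refreshments with IID trajectory lengths, of any law, have worst-case rate at most $0.91\sqrt m$ once $M/m\ge125^2$. No Gaussian refreshment schedule independent of the state beats $\sqrt m$ uniformly in $M$. Finally, the optimal worst-case integrated autocorrelation of RHMC is exactly $\sqrt{8/((1+\alpha)m)}$. For this criterion there is no threshold, and the Langevin limit is the only optimal persistence.

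## 1. Introduction

Let $\Pi(x)\propto e^{-\Phi(x)}$ be a probability density on $\mathbb R^d$, and let $\Pi_*=\Pi\otimes\mathcal N_d(0,\mathbf I_d)$ be its extension to positions and velocities. The dimension $d\ge1$ is arbitrary and fixed. All the targets in this work satisfy the following condition.

**Assumption 1.** The potential $\Phi$ belongs to $C^2(\mathbb R^d)$, and $m\mathbf I_d\preceq\nabla^2\Phi\preceq M\mathbf I_d$ for given constants $M\ge m>0$. We write $\kappa\triangleq M/m$.

Hamiltonian dynamics $\dot X=V$, $\dot V=-\nabla\Phi(X)$ leave $\Pi_*$ invariant. They also conserve energy, so a sampler has to refresh the velocity. The RHMC process [5, 9] does so at the times of a Poisson process of intensity $\lambda$, through the update
$$V\leftarrow\alpha V+\sqrt{1-\alpha^2}\,\xi,\qquad \xi\sim\mathcal N_d(0,\mathbf I_d),\tag{1}$$
where $\alpha\in[0,1)$ is the persistence. We parametrize it by $\alpha$ and by the damping
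$$\gamma\triangleq\lambda(1-\alpha).$$
Letting $\alpha\to1$ with $\gamma$ fixed gives the kinetic Langevin diffusion
$$\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\nabla\Phi(X_t)\,\mathrm dt-\gamma V_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t .$$
Our subject is the range $\alpha<1$. For comparison we include the diffusion as the end point $\alpha=1$.

Riou-Durand and Vogrinc compared these processes in the article that introduced Metropolis Adjusted Langevin Trajectories (MALT). Refining [9], they obtained the rate
$$\frac{(1+\alpha)m}{2\sqrt{M+m}}\tag{2}$$
in the $2$-Wasserstein distance and in $\mathbb L_2$, for a suitable intensity; see [21, Theorem 2]. This rate doubles between full refreshment and the diffusion, where it matches the rate of [8]. They concluded in favour of partial refreshment and of the Langevin limit. That conclusion compares guarantees. It leaves open whether the true rates are ordered in the same way, and whether a better law for the trajectory lengths could replace partial refreshment.

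The order of (2) has been improved in $\mathbb L_2$. Rates of order $\sqrt m$ were proved in [6] for the diffusion and in [17] for RHMC with full refreshment, and this order is optimal by [10]. Entropic versions for RHMC appear in [19, 20]. For the diffusion, recent closed-form rates are $\sqrt m/(4+2\sqrt2+2\sqrt6)\approx0.085\sqrt m$ in [12], and $m\gamma/(\gamma^2+(4+\sqrt7)m/3)$ in [24], whose maximum is about $0.34\sqrt m$. These $\mathbb L_2$ results need only convexity and a Poincaré inequality. They lose constant factors, however, and the effect of the persistence is itself a constant factor. Ranking the processes requires sharp constants, together with targets that attain them.

Our results are arranged as follows.

- In Section 2, we find the worst-case rate of RHMC for every $\alpha$ and $\gamma$. It is exact in one regime, and exact as $\kappa\to\infty$ in the other. After tuning $\gamma$, all persistences $\alpha\ge1/2$ tie with the diffusion and all smaller ones lose. Full refreshment loses a factor $\sqrt2$.
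- In Section 3, we drop the Poisson clock. For $\kappa\ge125^2$, HMC with full refreshments and IID trajectory lengths has worst-case rate at most $0.91\sqrt m$. We also give a floor on the correlations, over Gaussian targets of unrestricted conditioning, for all schedules independent of the state.
- In Section 4, we compute the optimal worst-case integrated autocorrelation of RHMC. We also show that, when $\kappa$ is unrestricted, the smallest worst-case correlation between successive HMC iterates is $2/3$.

Notations are collected in Appendix A. Proofs are in Appendices B to D.

## 2. Mixing rates of Randomized HMC

We start every process from $\Pi_*$. The worst Auto-Correlation Function (ACF) and the mixing rate are
$$\varrho_\Phi(t)\triangleq\sup_f\big|{\rm Corr}(f(X_0),f(X_t))\big|,\qquad r(\Phi,\alpha,\gamma)\triangleq\liminf_{t\to\infty}\ -\frac1t\log\varrho_\Phi(t),$$
where $f$ ranges over the non-constant functions of $\mathbb L_2(\Pi)$. The worst-case rate and its optimal value are
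$$r_{\rm wc}(\alpha,\gamma)\triangleq\inf_\Phi r(\Phi,\alpha,\gamma),\qquad r_{\rm opt}(\alpha)\triangleq\sup_{\gamma>0}r_{\rm wc}(\alpha,\gamma),$$
where $\Phi$ ranges over the potentials satisfying Assumption 1.

This is a weak notion of mixing. Either inequality of [21, Theorem 2], with any prefactor $C$ and any rate $r$, implies $\varrho_\Phi(t)\le Ce^{-rt}$; see Appendix B.5. Our ceilings therefore apply to both.

### 2.1. A variational formula

Let $\alpha<1$. We denote by $\mathbf P^t$ the semigroup of RHMC on $\mathbb L_2^0(\Pi_*)$, the space of centered square integrable functions, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Let $J=v\cdot\nabla_x-\nabla\Phi\cdot\nabla_v$ be the skew-adjoint generator of Hamiltonian dynamics. Let $Q_n$ be the orthogonal projection on the Hermite polynomials of degree $n$ in $v$, with coefficients depending on $x$. The range of $Q_0$ is $\mathbb L_2^0(\Pi)$. By Mehler's formula, the update (1) multiplies the range of $Q_n$ by $\alpha^n$. Hence $\mathbf P^t$ is generated by
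$$\mathcal L=J-D,\qquad D=\sum_{n\ge0}\gamma_nQ_n,\qquad\gamma_n\triangleq\lambda(1-\alpha^n).$$
The operator $D$ is bounded. The sequence $(\gamma_n)$ is non-decreasing, with
$$\gamma_0=0,\qquad\gamma_1=\gamma,\qquad\gamma_2=(1+\alpha)\gamma .$$

We call a function even or odd according to its parity in $v$. Let $\mathcal E$ be the set of centered even functions in the domain of $J$. If $e\in\mathcal E$ then $Je$ is odd, and $D\succeq\gamma$ on odd functions. For $p>-\gamma$ we can thus define
$$\mathcal S_p(e)\triangleq\langle e,(p+D)e\rangle+\langle Je,(p+D)^{-1}Je\rangle,\qquad e\in\mathcal E.\tag{3}$$
We set
$$\hat r\triangleq\max\{r\in[0,\gamma/2]:\ \mathcal S_{-r}(e)\ge0\text{ for all }e\in\mathcal E\}.$$
The maximum exists because this set is closed and contains $0$.

**Proposition 1.** *Suppose that Assumption 1 holds, and let $\alpha\in[0,1)$ and $\gamma>0$. Then*
$$\min\{r(\Phi,\alpha,\gamma),\ \gamma/2\}=\hat r .$$
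*Moreover, for every even $g\in\mathbb L_2^0(\Pi_*)$ and every $t\ge0$,*
$$|\langle g,\mathbf P^tg\rangle|\le(1+\hat rt)e^{-\hat rt}\|g\|^2,\qquad\|\mathbf P^tg\|\le\sqrt3\,(1+\hat rt)e^{-\hat rt}\|g\|.\tag{4}$$

The proof is in Appendix B.1. The formula allows us to bound the rate of a non-reversible process from above with a single test function, as one does for a spectral gap.

Its ingredients have precedents. The form (3) is a Schur complement. Schur complements were applied to kinetic generators in [2], and variational principles for block operator matrices are developed in [16]. The momentum flip symmetry was used in [15] to prove that small eigenvalues of Kramers–Fokker–Planck operators are real. Resolvent bounds off the real axis for the Langevin generator appear in [22].

### 2.2. The threshold at persistence one half

Convexity enters through the following inequality.

**Lemma 1.** *Under Assumption 1, every $e\in\mathcal E$ satisfies*
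$$\|Q_0e\|^2\le m^{-1}\|Q_1Je\|^2+2\|Q_2e\|^2 .$$

We prove it in Appendix B.2 by the classical duality argument based on Bochner's identity. Closely related computations are used in [12, 24]. Comparing the lemma with (3) leads to the rate
$$\underline r(\alpha,\gamma)\triangleq\min\left\{\frac{(1+\alpha)\gamma}3,\ \ \frac\gamma2-\sqrt{\Big(\frac{\gamma^2}4-m\Big)_+}\right\}.\tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\alpha\in[0,1]$, $\gamma>0$ and $r=\underline r(\alpha,\gamma)$. Then for all $t\ge0$ and $f\in\mathbb L_2^0(\Pi)$,*
$$\varrho_\Phi(t)\le(1+rt)e^{-rt},\qquad\|\mathbf P^tf\|\le\sqrt3\,(1+rt)e^{-rt}\|f\| .$$

The proof is in Appendix B.3. Neither $M$ nor $d$ appears in these bounds.

We now show that both terms of (5) are real obstructions. The second is the decay rate of a linear function under $\mathcal N_d(0,m^{-1}\mathbf I_d)$. For the first, let $\kappa\ge2$ and consider the smoothed Laplace potential
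$$\Phi_\varepsilon(x)=\sum_{i=1}^d\phi_\varepsilon(x_i),\qquad\phi_\varepsilon(s)\triangleq\frac{ms^2}2+\sqrt{\frac{ms^2}\varepsilon+\varepsilon^2},\qquad\varepsilon=(\kappa-1)^{-1/2}.\tag{6}$$
The energy $\phi_\varepsilon(x_1)+v_1^2/2$ changes only at refreshments, and these act only on its kinetic part. That part has variance $1/2$, while the variance of the potential part tends to $1$ as $\varepsilon\to0$. Refreshments thus reach one third of the variance of the energy, and they damp it at rate $\gamma_2=(1+\alpha)\gamma$. This is the origin of the first term of (5). The value $1$ is the largest variance that the potential of a log-concave law on $\mathbb R$ can have; see [13].

For $\alpha<1/2$, the two terms of (5) are equal at the damping
$$\bar\gamma(\alpha)\triangleq3\sqrt{\frac m{(1+\alpha)(2-\alpha)}} .$$

**Theorem 2.** *There is a universal constant $C$ such that the following statements hold for all $d\ge1$ and $M\ge m>0$.*

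*(i) If $\alpha\in[1/2,1]$, or if $\alpha\in[0,1/2)$ and $\gamma\ge\bar\gamma(\alpha)$, then $r_{\rm wc}(\alpha,\gamma)=\underline r(\alpha,\gamma)$.*

*(ii) If $\alpha\in[0,1/2)$ and $\gamma<\bar\gamma(\alpha)$, then*
$$\frac{(1+\alpha)\gamma}3\le r_{\rm wc}(\alpha,\gamma)\le\Big(1+\frac C{\sqrt\kappa}\Big)\frac{(1+\alpha)\gamma}3 .$$

*(iii) We have $r_{\rm opt}(\alpha)=\sqrt m$ for $\alpha\in[1/2,1]$, and $r_{\rm opt}(\alpha)<\sqrt m$ for $\alpha\in[0,1/2)$. In the second case,*
$$\sqrt{\frac{(1+\alpha)m}{2-\alpha}}\le r_{\rm opt}(\alpha)\le\Big(1+\frac C{\sqrt\kappa}\Big)\sqrt{\frac{(1+\alpha)m}{2-\alpha}} .$$
*Finally, $r_{\rm opt}(0)=\sqrt{m/2}$ for every $\kappa\ge1$.*

The proof is in Appendix B.4. Theorem 2 confirms the conclusion of [21] that no persistence is faster than the diffusion in the worst case. It changes the picture suggested by (2) in two ways. The gain over full refreshment is $\sqrt2$ rather than $2$. This gain is also complete at $\alpha=1/2$, with the finite intensity $\lambda=4\sqrt m$, so refreshments that are more partial and more frequent add nothing to the worst-case rate.

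## 3. Beyond Poisson refreshments

### 3.1. Full refreshments with arbitrary trajectory lengths

The loss at $\alpha=0$ could be an artefact of exponential trajectory lengths. We show that no other law removes it.

Let $\tau_1,\tau_2,\dots$ be IID with any law on $(0,\infty)$, independent of the initial state and of the Gaussian draws. Consider the process that follows Hamiltonian dynamics for these successive durations and fully refreshes its velocity after each one. Fixed and uniformly jittered lengths are special cases. The law may depend on $m$, $M$ and $d$. The worst-case rate is defined as in Section 2.

**Theorem 3.** *For every such law, there exist $\omega\in[\sqrt m,125\sqrt m]$ and $j\in\{1,2\}$ such that, for the target $\mathcal N_d(0,\omega^{-2}\mathbf I_d)$ and the function $f(x)=x_1^j$,*
$$\int_0^\infty e^{0.91\sqrt m\,t}\,\big|{\rm Corr}(f(X_0),f(X_t))\big|\,\mathrm dt=\infty .$$
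*In particular, if $\kappa\ge125^2$, the worst-case rate of this process is at most $0.91\sqrt m$.*

The proof is in Appendix C.1. Each scale and each of the two functions imposes a linear constraint on the law of $\tau_1$, and a Fourier series shows that these constraints are incompatible. The functions involved are those used to estimate the mean and the variance, whose different behaviours were observed in [21, Section 5].

Together, Theorems 1 and 3 separate partial refreshment from randomized integration times. When $\kappa\ge125^2$, persistence $1/2$ is faster in the worst case than full refreshment with any law of trajectory lengths.

### 3.2. Arbitrary schedules

We next ask whether any schedule can exceed $\sqrt m$. A *schedule* on $[0,t]$ consists of a bounded measurable friction $\gamma(\cdot)\ge0$ in the Langevin equation, and of finitely many updates (1), at arbitrary times and with arbitrary persistences in $[-1,1]$. It may be random, provided that it is independent of the initial state and of the Gaussian noise. This covers the exact versions of HMC, Generalized HMC, RHMC and MALT.

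**Proposition 2.** *For a given schedule, let $c_\omega(t)$ be the ACF of $x_1$ under the target $\mathcal N_d(0,\omega^{-2}\mathbf I_d)$. Then*
$$\sup_{\omega\ge\sqrt m}|c_\omega(t)|\ge\frac1{\cosh(\sqrt m\,t)} .$$
*Equality holds for the friction $\gamma(s)=2\sqrt m\tanh(\sqrt m\,s)$ with no discrete update.*

The proof, in Appendix C.2, applies a classical inequality for entire functions. It is the continuous counterpart of the extremal property of Chebyshev polynomials, which was used in [23] to choose integration times for HMC.

As a consequence, no family of schedules chosen independently of $M$ guarantees $\varrho_\Phi(t)\le Ce^{-rt}$ with $r>\sqrt m$ and $C$ independent of the target. By Theorem 1, RHMC with $\alpha=1/2$ and $\lambda=4\sqrt m$ stays within a factor $1+\sqrt m\,t$ of this floor at all times.

## 4. Integrated autocorrelations

For numerical integration, the relevant quantity is the Integrated Auto-Correlation
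$${\rm IAC}_f\triangleq2\int_0^\infty{\rm Corr}(f(X_0),f(X_t))\,\mathrm dt .$$
Its inverse is the effective sample size per unit time of the average $t^{-1}\int_0^tf(X_s)\,\mathrm ds$. For RHMC, let ${\rm IAC}_{\rm wc}(\alpha,\gamma)$ be its supremum over the potentials satisfying Assumption 1 and over non-constant $f\in\mathbb L_2(\Pi)$.

**Theorem 4.** *There is a universal constant $C$ such that, for all $\alpha\in[0,1]$, $\gamma>0$, $d\ge1$ and $M\ge m>0$,*
$$\max\left\{\frac{2\gamma}m,\ \frac{4(1-C\kappa^{-1/2})}{(1+\alpha)\gamma}\right\}\le{\rm IAC}_{\rm wc}(\alpha,\gamma)\le\max\left\{\frac{2\gamma}m,\ \frac4{(1+\alpha)\gamma}\right\}.$$
*Moreover, for every $\kappa\ge1$,*
$$\min_{\gamma>0}{\rm IAC}_{\rm wc}(\alpha,\gamma)=\sqrt{\frac8{(1+\alpha)m}},$$
*and the minimum is reached at $\gamma=\sqrt{2m/(1+\alpha)}$.*

The proof is in Appendix D.1. Earlier bounds on inverse generators and asymptotic variances of kinetic processes can be found in [2, 24].

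For this criterion every increase of the persistence helps, and the diffusion is the only optimum. The two criteria also call for different tunings. At $\alpha=1$, the damping $\sqrt m$ is best for integration, whereas $2\sqrt m$ is best for mixing.

Our last result concerns the HMC chain $(Y^n)$ formed by the positions at the refreshment times of Section 3.1. For Gaussian targets and exponential lengths, the lag-one correlation of a squared coordinate tends to $1/2$ as the mean length grows; see [21, Section 5.1]. Over strongly log-concave targets, the corresponding plateau is $2/3$.

**Proposition 3.** *(i) Suppose that Assumption 1 holds and that the lengths are exponential with mean $T$. Then for every non-constant $f\in\mathbb L_2(\Pi)$,*
$$\big|{\rm Corr}(f(Y^0),f(Y^1))\big|\le\max\Big\{\frac1{1+mT^2},\ \frac23\Big\}.$$

*(ii) For every law of the lengths on $(0,\infty)$, the supremum of ${\rm Corr}(f(Y^0),f(Y^1))$ over $f$, over $M\ge m$ and over the potentials satisfying Assumption 1 is at least $2/3$.*

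The proof is in Appendix D.2. Point (ii) uses Mazur's idea [18] of projecting on a conserved quantity. The first term in (i) is the correlation of a Gaussian coordinate of variance $1/m$. Hence (i) cannot be improved uniformly in $M$, for any $T$.

## 5. Discussion

Under Assumption 1, and with optimal tuning, the Langevin diffusion gains a factor $\sqrt2$ over fully refreshed RHMC. This holds for both the worst-case mixing rate and the worst-case integrated autocorrelation. Persistence $1/2$ achieves the whole gain for the first criterion, while the second requires the limit $\alpha\to1$.

All these statements concern exact dynamics. They do not account for the step-size or for a Metropolis correction, and standard discretizations can lose the acceleration of the continuous process [4]. Our ceilings apply to the Wasserstein bound of [21], but we do not improve that bound. Refreshments that depend on the state, as in the No-U-Turn sampler, are not covered.

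Two constants remain open. One is the exact value of $r_{\rm opt}(\alpha)$ for $0<\alpha<1/2$ and finite $\kappa$. The other is the best worst-case rate over the laws of Section 3.1, which lies between $\sqrt{m/2}$ and $0.91\sqrt m$ when $\kappa\ge125^2$.

## Appendix A. Table of notations

| Notation | Section | Definition |
|---|---|---|
| $\Pi$, $\Pi_*$ | 1 | Target and extended target |
| $m$, $M$, $\kappa$ | 1 | Hessian bounds and their ratio |
| $\alpha$, $\lambda$, $\gamma$ | 1 | Persistence, intensity and damping |
| $\varrho_\Phi$, $r(\Phi,\alpha,\gamma)$ | 2 | Worst ACF and mixing rate of a target |
| $r_{\rm wc}$, $r_{\rm opt}$ | 2 | Worst-case rate, before and after tuning $\gamma$ |
| $J$, $D$, $\mathcal L$ | 2 | Hamiltonian generator, refreshment operator, and $J-D$ |
| $Q_n$, $\gamma_n$ | 2 | Hermite projections in $v$ and eigenvalues of $D$ |
| $\mathcal E$, $\mathcal S_p$, $\hat r$ | 2 | Even test functions, the form (3), and the variational rate |
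| $\underline r$, $\bar\gamma$ | 2 | The rate (5) and the damping at which its terms meet |
| $R$ | B | Momentum flip, $Rf(x,v)=f(x,-v)$ |
| $\rho_u$ | B | ACF of a damped oscillator of stiffness $u$ |
| $\Lambda$, $H$ | B | Variance of $\phi_\varepsilon(x_1)$, and centered energy of the first coordinate |

Replacing $\Phi(x)$ by $\Phi(\omega x)$ multiplies $m$ and $M$ by $\omega^2$, and speeds up Hamiltonian dynamics by the factor $\omega$. We use this scaling to set $m=1$ where convenient.

## Appendix B. Proofs of Section 2

### B.1. Proof of Proposition 1

The flip $R$ commutes with $D$, preserves the domain of $J$, and satisfies $RJ=-JR$. Therefore
$$\mathcal L^*=R\mathcal LR,\qquad(\mathbf P^t)^*=R\,\mathbf P^tR .$$
We complexify the space, with a scalar product antilinear in its first argument, and we extend (3) to ${\rm Re}\,p>-\gamma$. Writing $w=p(p+\gamma)$, we have
$$(p+\gamma)\mathcal S_p(e)=w\|e\|^2+(p+\gamma)\langle e,De\rangle+\sum_{n\text{ odd}}\Big(1-\frac{\gamma_n-\gamma}{p+\gamma_n}\Big)\|Q_nJe\|^2 .\tag{7}$$
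Since $\gamma_n\ge\gamma$ for odd $n$, the last two terms are non-decreasing in real $p>-\gamma$. They also have non-negative imaginary parts when ${\rm Im}\,p>0$.

**Lemma 2.** *The set $\Omega=\{{\rm Re}\,p>-\gamma/2\}\setminus(-\infty,-\hat r]$ lies in the resolvent set of $\mathcal L$. For a real even $g\in\mathbb L_2^0(\Pi_*)$, let $F(p)=\langle g,(p-\mathcal L)^{-1}g\rangle$. Then ${\rm Im}[F(p)/(p+\gamma)]\le0$ when $p\in\Omega$ and ${\rm Im}\,p>0$. For real $p>-\hat r$,*
$$F(p)=\max_{e\in\mathcal E\text{ real}}\{2\langle g,e\rangle-\mathcal S_p(e)\}.\tag{8}$$

*Proof.* Fix $p\in\Omega$. The constants $C$ below may depend on $p$ and on the process.

If $p$ is not real, then ${\rm Im}\,w=(2\,{\rm Re}\,p+\gamma)\,{\rm Im}\,p$ is non-zero and has the sign of ${\rm Im}\,p$. So (7) gives $|(p+\gamma)\mathcal S_p(e)|\ge|{\rm Im}\,w|\,\|e\|^2$. If $p$ is real, we compare (7) at $p$ and at $-\hat r$, and obtain
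$$(p+\gamma)\mathcal S_p(e)\ge\big(w+\hat r(\gamma-\hat r)\big)\|e\|^2 ,$$
where the coefficient is positive. In both cases $\|e\|^2\le C|\mathcal S_p(e)|$.

For odd $n$ we have $\gamma\le\gamma_n\le\lambda$, so ${\rm Re}\,(p+\gamma_n)^{-1}$ is bounded below by a positive constant. Taking real parts in (3) then gives $\|Je\|^2\le C(|\mathcal S_p(e)|+\|e\|^2)$. Hence
$$\|e\|^2+\|Je\|^2\le C|\mathcal S_p(e)| .\tag{9}$$

Let $f=e+o$ belong to the domain of $J$, with even part $e$ and odd part $o$. Split $(p-\mathcal L)f=g_+ + g_-$ in the same way. Then
$$(p+D)e-Jo=g_+,\qquad o=(p+D)^{-1}(Je+g_-).$$
Pairing the first equation with $e'\in\mathcal E$ gives
$$\mathcal S_p(e',e)=\langle e',g_+\rangle-\langle Je',(p+D)^{-1}g_-\rangle,\tag{10}$$
where $\mathcal S_p(\cdot,\cdot)$ is the sesquilinear form associated with (3). With $e'=e$, (9) and (10) yield $\|e\|+\|Je\|\le C\|(p-\mathcal L)f\|$. The formula for $o$ then yields $\|f\|\le C\|(p-\mathcal L)f\|$. The adjoint $R(\bar p-\mathcal L)R$ satisfies the same bound. A closed densely defined operator that is bounded below together with its adjoint is invertible, so $p$ lies in the resolvent set.

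Now take $g_+=g$ and $g_-=0$. By (10), $F(p)=\langle g,e\rangle=\overline{\mathcal S_p(e)}$. Thus
$$\frac{F(p)}{p+\gamma}=\frac{\overline{(p+\gamma)\mathcal S_p(e)}}{|p+\gamma|^2},$$
and the sign of the imaginary part follows from (7). For real $p$ and real $e'$, (10) gives
$$2\langle g,e'\rangle-\mathcal S_p(e')=\mathcal S_p(e)-\mathcal S_p(e'-e).$$
Since $\mathcal S_p\ge0$, this proves (8). ∎

**Step 1: a representation of the ACF.** We use Nevanlinna's theorem with Stieltjes inversion [1, Chapter 3], in the following form. Let $G$ be holomorphic on the upper half-plane, with ${\rm Im}\,G\le0$, and suppose that $iyG(iy)$ has a finite limit $\ell$ as $y\to\infty$. Then $G(w)=\int(w+u)^{-1}\mu(\mathrm du)$ for a positive measure $\mu$ on $\mathbb R$ of mass $\ell$. If $G$ extends continuously to $(-s,\infty)$ with real values, then $\mu$ is carried by $[s,\infty)$.

Let $g$ be real and even. Set
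$$s=\hat r(\gamma-\hat r),\qquad p(w)=-\frac\gamma2+\sqrt{\frac{\gamma^2}4+w},\qquad G(w)=\frac{F(p(w))}{p(w)+\gamma}.$$
The map $w\mapsto p(w)$ sends $\mathbb C\setminus(-\infty,-s]$ onto $\Omega$ and preserves the sign of the imaginary part. By Lemma 2, $G$ is holomorphic on this set, real on $(-s,\infty)$, and satisfies ${\rm Im}\,G\le0$ on the upper half-plane.

As $w=iy\to i\infty$, we have $|p|\to\infty$ and $\arg p\to\pi/4$. Since $\mathcal L$ generates a contraction semigroup, $wG(w)=pF(p)\to\|g\|^2$. We obtain a positive measure $\mu$ on $[s,\infty)$, of mass $\|g\|^2$, such that
$$F(p)=\int\frac{p+\gamma}{p^2+\gamma p+u}\,\mu(\mathrm du),\qquad p>0 .$$
The integrand is the Laplace transform of
$$\rho_u(t)\triangleq e^{-\gamma t/2}\Big(\cosh\beta t+\frac\gamma2\,\frac{\sinh\beta t}\beta\Big),\qquad\beta^2=\frac{\gamma^2}4-u .\tag{11}$$
For $u\le\gamma^2/4$, this function is positive and non-increasing in $u$. For $u>\gamma^2/4$, its modulus is at most its value at $\beta=0$. As $s\le\gamma^2/4$, every $u\ge s$ satisfies
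$$|\rho_u(t)|\le\rho_s(t)=e^{-\hat rt}\Big(1+\hat r\int_0^te^{-(\gamma-2\hat r)t'}\,\mathrm dt'\Big)\le(1+\hat rt)e^{-\hat rt}.$$
By uniqueness of Laplace transforms, $\langle g,\mathbf P^tg\rangle=\int\rho_u(t)\,\mu(\mathrm du)$. This gives the first bound in (4), and in particular $r(\Phi,\alpha,\gamma)\ge\hat r$.

**Step 2: the norm.** Let $E=(I+R)/2$. The operator $E\mathbf P^tE$ is self-adjoint, so Step 1 bounds its norm by $(1+\hat rt)e^{-\hat rt}$. For even $g$ we have $\langle\mathbf P^tg,R\mathbf P^tg\rangle=\langle g,\mathbf P^{2t}g\rangle$. Therefore
$$\|\mathbf P^tg\|^2=2\|E\mathbf P^tg\|^2-\langle g,\mathbf P^{2t}g\rangle\le\big(2(1+\hat rt)^2+1+2\hat rt\big)e^{-2\hat rt}\|g\|^2 .$$
The second bound in (4) follows.

**Step 3: the converse.** It remains to rule out that $\hat r<\min\{r(\Phi,\alpha,\gamma),\gamma/2\}$. Suppose that this holds, and choose $r_1$ strictly between the two sides. The self-adjoint operator $Q_0\mathbf P^tQ_0$ has norm $\varrho_\Phi(t)\le Ce^{-r_1t}$.

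Let $U^t$ be the semigroup generated by $\mathcal L-\gamma Q_0$. Since $D+\gamma Q_0\succeq\gamma$, we have $\|U^t\|\le e^{-\gamma t}$. The two forms of Duhamel's formula give
$$Q_0\mathbf P^t=Q_0U^t+\gamma\int_0^tQ_0\mathbf P^{t-t'}Q_0U^{t'}\,\mathrm dt',\qquad\mathbf P^t=U^t+\gamma\int_0^tU^{t'}Q_0\mathbf P^{t-t'}\,\mathrm dt' .$$
As $r_1<\gamma$, they imply $\|\mathbf P^t\|\le C'e^{-r_1t}$ on $\mathbb L_2^0(\Pi_*)$. Hence $\|(p-\mathcal L)^{-1}\|\le B\triangleq C'/(r_1-\hat r)$ for all real $p>-\hat r$.

Applying (8) with $g=e/B$ gives $\mathcal S_p(e)\ge\|e\|^2/B$ for every real $e\in\mathcal E$. We let $p\downarrow-\hat r$ and argue as for (9). This yields a constant $c>0$ such that
$$\mathcal S_{-\hat r}(e)\ge c\,(\|e\|^2+\|Je\|^2).$$
On the other hand, (3) shows that
$$|\mathcal S_{-r}(e)-\mathcal S_{-\hat r}(e)|\le C|r-\hat r|\,(\|e\|^2+\|Je\|^2),\qquad r\in[0,\gamma/2].$$
So $\mathcal S_{-r}\ge0$ for some $r\in(\hat r,\gamma/2)$. This contradicts the definition of $\hat r$. ∎

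### B.2. Proof of Lemma 1

For $\varphi\in C_c^\infty(\mathbb R^d)$, let $A\varphi=-\Delta\varphi+\nabla\Phi\cdot\nabla\varphi$. We use two standard facts; see [7]. The functions $A\varphi$ are dense in $\mathbb L_2^0(\Pi)$. They also satisfy Bochner's identity, so that
$$\|A\varphi\|^2=\int\big(|\nabla^2\varphi|_F^2+\nabla\varphi^\top\nabla^2\Phi\,\nabla\varphi\big)\,\mathrm d\Pi\ \ge\ \|\nabla^2\varphi\|^2+m\|\nabla\varphi\|^2,$$
where $|\cdot|_F$ is the Frobenius norm.

The function $v\cdot\nabla\varphi$ lies in the range of $Q_1$ and in the domain of $J$. Its norm is $\|\nabla\varphi\|$, and
$$J(v\cdot\nabla\varphi)=\psi-A\varphi,\qquad\psi\triangleq v^\top\nabla^2\varphi\,v-\Delta\varphi .$$
The function $\psi$ lies in the range of $Q_2$, with $\|\psi\|^2=2\|\nabla^2\varphi\|^2$. Skew-adjointness of $J$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}\langle Q_0e,A\varphi\rangle&=\langle Q_1Je,v\cdot\nabla\varphi\rangle+\langle Q_2e,\psi\rangle\\&\le\big(m^{-1}\|Q_1Je\|^2+2\|Q_2e\|^2\big)^{1/2}\big(m\|\nabla\varphi\|^2+\|\nabla^2\varphi\|^2\big)^{1/2}.\end{aligned}$$
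The last factor is at most $\|A\varphi\|$. We conclude by letting $A\varphi$ converge to $Q_0e$. ∎

### B.3. Proof of Theorem 1

Let $\alpha<1$. The rate $r=\underline r(\alpha,\gamma)$ satisfies
$$r\le\gamma/2,\qquad r(\gamma-r)\le m,\qquad\gamma_2\ge3r .$$
The Hermite components of degree at least three contribute non-negative terms to $\mathcal S_{-r}$. Dropping them and applying Lemma 1, we get
$$\begin{aligned}\mathcal S_{-r}(e)&\ge-r\|Q_0e\|^2+(\gamma_2-r)\|Q_2e\|^2+\frac{\|Q_1Je\|^2}{\gamma-r}\\&\ge r\big(-\|Q_0e\|^2+2\|Q_2e\|^2+m^{-1}\|Q_1Je\|^2\big)\ \ge\ 0 .\end{aligned}$$
Thus $\hat r\ge r$. The claim follows from (4), because $(1+rt)e^{-rt}$ is non-increasing in $r\ge0$.

For $\alpha=1$, we fix $\gamma$ and pass to the limit. As $\alpha\uparrow1$, the eigenvalue $\gamma_n=\gamma(1+\alpha+\dots+\alpha^{n-1})$ increases to $\gamma n$. So the generators converge in $\mathbb L_2(\Pi_*)$ to the Langevin generator on $C_c^\infty(\mathbb R^{2d})$. This space is a core for the Langevin generator [14]. By the Trotter–Kato theorem [11, Chapter 1, Theorem 6.1], contraction semigroups converge strongly when their generators converge on a core of the limit. Both bounds therefore pass to the limit. ∎

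### B.4. Proof of Theorem 2

We set $m=1$. Theorem 1 gives $r_{\rm wc}\ge\underline r$, so only the upper bounds need proof.

**Linear functions of a Gaussian target.** Let $\Phi_G(x)=|x|^2/2$. For every $\alpha\in[0,1]$, the conditional mean of $X_t$ given the initial state solves $\ddot x+\gamma\dot x+x=0$. The ACF of $x_1$ is therefore $\rho_1(t)$, and (11) gives
$$r(\Phi_G,\alpha,\gamma)\le\frac\gamma2-\sqrt{\Big(\frac{\gamma^2}4-1\Big)_+}\le\frac\gamma2 .\tag{12}$$
In the cases listed in (i), the minimum in (5) is its second term. This proves (i).

**The energy of a smoothed Laplace target.** Let $\alpha<1$ and $\kappa\ge2$. In the variable $y=s/\sqrt\varepsilon$, the potential $\phi_\varepsilon$ of (6) reads
$$\chi(y)=\frac{\varepsilon y^2}2+\sqrt{y^2+\varepsilon^2}.$$
Since $\varepsilon\le\chi''\le\varepsilon+1/\varepsilon$, we have $1\le\phi_\varepsilon''\le1+\varepsilon^{-2}=\kappa$. So Assumption 1 holds.

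We also have $0\le\chi(y)-|y|\le\varepsilon(1+y^2/2)$. For $k=0,1,2$, the derivative of $u^ke^{-u}$ is $O(e^{-u/2})$ on $[0,\infty)$. Hence
$$\int\chi^ke^{-\chi}\,\mathrm dy=\int|y|^ke^{-|y|}\,\mathrm dy+O(\varepsilon)=2\,k!+O(\varepsilon),$$
uniformly in $\varepsilon\le1$. The integral for $k=0$ is bounded below on this range. It follows that
$$\Lambda\triangleq{\rm Var}_\Pi(\phi_\varepsilon(x_1))=1+O(\kappa^{-1/2}).\tag{13}$$

Let $H$ be the function $\phi_\varepsilon(x_1)+v_1^2/2$ minus its mean. It is even and conserved by Hamiltonian dynamics, so $H\in\mathcal E$ and $JH=0$. Its only Hermite components are $Q_0H$ and $Q_2H$, with squared norms $\Lambda$ and $1/2$. Therefore
$$\mathcal S_{-r}(H)=\frac{\gamma_2}2-r\Big(\Lambda+\frac12\Big).\tag{14}$$
Proposition 1 now gives $\min\{r(\Phi_\varepsilon,\alpha,\gamma),\gamma/2\}\le\gamma_2/(1+2\Lambda)$. Combining this with (12) and (13), we obtain
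$$r_{\rm wc}(\alpha,\gamma)\le\frac{(1+\alpha)\gamma}{1+2\Lambda}\le\Big(1+\frac C{\sqrt\kappa}\Big)\frac{(1+\alpha)\gamma}3 .$$
For $\kappa<2$, the last bound follows from $r_{\rm wc}\le\gamma/2$ once $C\ge1$. This proves (ii).

**Tuning the damping.** For $\alpha\ge1/2$, the maximum of $\underline r(\alpha,\cdot)$ is $1$, reached at $\gamma=2$. For $\alpha<1/2$, this function increases up to $\bar\gamma(\alpha)$ and decreases afterwards. Its maximum is then $\sqrt{(1+\alpha)/(2-\alpha)}$. With (i) and (ii), this gives the value of $r_{\rm opt}$ for $\alpha\ge1/2$ and the two-sided bound in (iii).

**Quadratic functions of a Gaussian target.** It remains to show, for every $\kappa\ge1$, that $r_{\rm opt}(0)\le1/\sqrt2$ and that $r_{\rm opt}(\alpha)<1$ when $\alpha<1/2$.

Let $r=r(\Phi_G,\alpha,\gamma)$, which is positive by Theorem 1, and let $\delta=\gamma-r$. By (12) we have $r\le\delta\le1/r$. Proposition 1 then gives $\mathcal S_{-r}\ge0$. For $e=a(x_1^2-1)+b(v_1^2-1)$, we have $Je=2(a-b)x_1v_1$ and
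$$\mathcal S_p(e)=2pa^2+2(p+\gamma_2)b^2+\frac{4(a-b)^2}{p+\gamma}.\tag{15}$$
At $p=-r$, this quadratic form in $(a,b)$ must have a non-negative determinant. This condition reads
$$r\delta(\gamma_2-r)\le2(\gamma_2-2r).\tag{16}$$

If $\alpha=0$, then $\gamma_2=\delta+r$, and (16) becomes $r\delta^2-2\delta+2r\le0$. The discriminant $4-8r^2$ must be non-negative, so $r\le1/\sqrt2$.

Finally, fix $\alpha<1$ and suppose that $r\to1$ along a sequence of dampings. Then $\delta\to1$ and $\gamma_2\to2(1+\alpha)$. In the limit, (16) gives $2(1+\alpha)\ge3$. So for $\alpha<1/2$ the supremum of $r(\Phi_G,\alpha,\cdot)$ is strictly below $1$. ∎

### B.5. Relation with the bounds of [21]

The operator $K=Q_0\mathbf P^tQ_0$ is self-adjoint and has norm $\varrho_\Phi(t)$ on $\mathbb L_2^0(\Pi)$. A bound $\|\mathbf P^tf\|\le c\|f\|$ on this space gives $\varrho_\Phi(t)\le c$ at once.

Now view $K$ as the Markov kernel that maps $X_0$ to $X_t$ when $V_0$ is an independent standard Gaussian. The Wasserstein bound of [21] has the form $W_2(\nu K,\Pi)\le c\,W_2(\nu,\Pi)$ for all $\nu$. Let $f$ be bounded, Lipschitz and centered, with $\|f\|=1$, and take $\nu=(1+f/\|f\|_\infty)\Pi$. Iterating the bound and integrating $f$ gives $\langle f,K^{2n}f\rangle\le C_f\,c^{2n}$ for all $n$. Jensen's inequality for the spectral measure of $f$ yields
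$$\|Kf\|^2\le\langle f,K^{2n}f\rangle^{1/n}\le C_f^{1/n}c^2 .$$
We let $n\to\infty$. The multiples of such functions are dense in $\mathbb L_2^0(\Pi)$, so $\varrho_\Phi(t)\le c$. ∎

## Appendix C. Proofs of Section 3

### C.1. Proof of Theorem 3

Set $m=1$, $r=0.91$ and $\tau=\tau_1$. Suppose that the integral in the theorem is finite for every $\omega\in[1,125]$ and both values of $j$.

Given the lengths, each trajectory multiplies the position by $\cos(\omega\tau_i)$ and adds an independent centered Gaussian variable. Let $k(t)=\cos^j(\omega t)$. Conditioning on $\tau$ shows that the ACF $c$ of $x_1^j$ solves the renewal equation
$$c(t)=\mathbb P(\tau>t)\,k(t)+\mathbb E\big[k(\tau)\,c(t-\tau)\mathbf 1_{\tau\le t}\big].$$
Multiplying by $e^{ut}$ and integrating gives
$$\int_0^\infty e^{ut}c(t)\,\mathrm dt=\mathbb E\int_0^\tau e^{ut}k(t)\,\mathrm dt+\mathbb E[e^{u\tau}k(\tau)]\int_0^\infty e^{ut}c(t)\,\mathrm dt,\tag{17}$$
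whenever the integrands are non-negative or absolutely integrable.

**The constraints from the variance.** For $j=2$, both $k$ and $c$ are non-negative. At $u=r$, the left side of (17) is finite and the first term on the right is positive. Hence
$$\mathbb E[e^{r\tau}\cos^2(\omega\tau)]<1,\qquad\omega\in[1,125].\tag{18}$$
Since $\cos^2\tau+\cos^22\tau\ge7/16$, this implies $\mathbb E[e^{r\tau}]<\infty$.

**The constraint from the mean.** We claim that
$$\mathbb E[e^{r\tau}\cos\tau]\le1 .\tag{19}$$
Otherwise, by continuity, $\mathbb E[e^{r\tau}\cos\omega\tau]>1$ for all $\omega$ in a small interval $[1,1+\eta]$. As $\mathbb E[\cos\omega\tau]\le1$, each such $\omega$ admits some $u\in[0,r)$ with $\mathbb E[e^{u\tau}\cos\omega\tau]=1$. For $z=u+i\omega$, the number $\mathbb E[e^{z\tau}]-1$ is then purely imaginary. Equation (17) with $j=1$ gives
$$0=\mathbb E\int_0^\tau e^{ut}\cos(\omega t)\,\mathrm dt={\rm Re}\,\frac{\mathbb E[e^{z\tau}]-1}z=\frac\omega{|z|^2}\,{\rm Im}\,\mathbb E[e^{z\tau}] .$$
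So $\mathbb E[e^{z\tau}]=1$. The holomorphic function $z\mapsto\mathbb E[e^{z\tau}]-1$ thus has uncountably many zeros in $\{{\rm Re}\,z<r\}$, and must vanish identically. This is impossible, because it tends to $-1$ as $z\to-\infty$. The claim follows.

**The constraints are incompatible.** Consider the Fourier series
$$e^{-r\,{\rm dist}(t,2\pi\mathbb Z)}=a_0+\sum_{n\ge1}a_n\cos nt,\qquad a_0=\frac{1-e^{-\pi r}}{\pi r},\qquad a_n=\frac{2r}\pi\cdot\frac{1-(-1)^ne^{-\pi r}}{r^2+n^2}.$$
Its coefficients are positive and sum to one. Let $a_>=\sum_{n>250}a_n$. Since $0.0573<e^{-\pi r}<0.0574$, we have
$$a_0<0.3298,\qquad a_1<0.3351,\qquad a_>\le\frac{2r(1+e^{-\pi r})}{250\,\pi}<0.0025 .$$
Therefore $\theta\triangleq1-a_1-2a_0-2a_>$ is positive.

We bound $\cos nt$ by $1$ for $n>250$, and we write $\cos nt=2\cos^2(nt/2)-1$ for $2\le n\le250$. For all $t\ge0$, this gives
$$e^{-rt}\le e^{-r\,{\rm dist}(t,2\pi\mathbb Z)}\le a_1\cos t+2\sum_{n=2}^{250}a_n\cos^2\Big(\frac{nt}2\Big)-\theta .$$
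Take $t=\tau$, multiply by $e^{r\tau}$ and take expectations. The frequencies $n/2$ lie in $[1,125]$. By (18), (19) and $\mathbb E[e^{r\tau}]\ge1$, we get
$$1<a_1+2\sum_{n=2}^{250}a_n-\theta=1 .$$
This contradiction proves the first statement. If $\kappa\ge125^2$, the resulting Gaussian target satisfies Assumption 1. Its mixing rate is at most $0.91$, since a larger rate would make the integral finite. ∎

### C.2. Proof of Proposition 2

Given the schedule, the correlation between the initial and current values of $x_1$ is the solution $x_\omega$ of
$$\ddot x+\gamma(s)\dot x+\omega^2x=0,\qquad x(0)=1,\quad\dot x(0)=0,$$
where $\dot x$ is multiplied by the persistence at each discrete update. Thus $c_\omega(t)=\mathbb E[x_\omega(t)]$. The function $\omega\mapsto x_\omega(t)$ is entire and even, and equals $1$ at $\omega=0$.

For complex $\omega\ne0$, set $y=\dot x/\omega$. Then $\dot x=\omega y$ and $\dot y=-\omega x-\gamma y$, so
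$$\frac{\mathrm d}{\mathrm ds}(|x|^2+|y|^2)\le2\,|{\rm Im}\,\omega|\,(|x|^2+|y|^2).$$
The discrete updates do not increase $|x|^2+|y|^2$. Hence $|x_\omega(t)|\le e^{t|{\rm Im}\,\omega|}$. It follows that $\omega\mapsto c_\omega(t)$ is entire and even, and obeys the same bound.

The function $G(z)=c_{\sqrt{z^2+m}}(t)$ is therefore entire, of exponential type at most $t$, and real on $\mathbb R$. For such functions, the inequality of Duffin and Schaeffer [3, Section 6.2] states that
$$|G(z)|\le\cosh(t\,{\rm Im}\,z)\,\sup_{\mathbb R}|G| .$$
Here $\sup_{\mathbb R}|G|=\sup_{\omega\ge\sqrt m}|c_\omega(t)|$ and $G(i\sqrt m)=c_0(t)=1$. This proves the lower bound.

For $\gamma(s)=2\sqrt m\tanh(\sqrt m\,s)$, direct substitution shows that
$$x_\omega(t)=\frac{\cos\big(t\sqrt{\omega^2-m}\big)}{\cosh(\sqrt m\,t)} ,$$
which gives equality. ∎

## Appendix D. Proofs of Section 4

### D.1. Proof of Theorem 4

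Set $m=1$ and let $\alpha<1$. We saw in Appendix B.3 that $\hat r>0$. So $0$ lies in the resolvent set of $\mathcal L$, and the ACFs are integrable. For $f\in\mathbb L_2^0(\Pi)$, formula (8) at $p=0$ gives
$$\tfrac12\|f\|^2\,{\rm IAC}_f=\max_{e\in\mathcal E}\{2\langle f,e\rangle-\mathcal S_0(e)\}.\tag{20}$$

Let $B=\max\{\gamma,2/\gamma_2\}$. By Lemma 1,
$$\mathcal S_0(e)\ge\gamma_2\|Q_2e\|^2+\gamma^{-1}\|Q_1Je\|^2\ge\|Q_0e\|^2/B .$$
Since $\langle f,e\rangle=\langle f,Q_0e\rangle$, the maximum in (20) is at most $B\|f\|^2$. This is the upper bound.

For the lower bounds, we restrict the maximum in (20) in three ways.

- For $\Phi_G$ and $f=x_1$, we take $e$ proportional to $x_1$. As $\mathcal S_0(x_1)=1/\gamma$, we get ${\rm IAC}_f\ge2\gamma$.
- For $\Phi_\varepsilon$ and $f=Q_0H$, we take $e$ proportional to $H$. We have $\langle f,H\rangle=\|f\|^2=\Lambda$, and $\mathcal S_0(H)=\gamma_2/2$ by (14). So ${\rm IAC}_f\ge4\Lambda/\gamma_2$.
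- For $\Phi_G$ and $f=x_1^2-1$, we take $e$ as in (15). The maximum of $4a-2\gamma_2b^2-4(a-b)^2/\gamma$ is $\gamma+2/\gamma_2$. As $\|f\|^2=2$, we get ${\rm IAC}_f\ge\gamma+2/\gamma_2$.

The first two bounds and (13) give the stated lower bound for $\kappa\ge2$. For $\kappa<2$, the first one suffices once $C\ge\sqrt2$. The third shows that, for every $\gamma>0$ and every $\kappa\ge1$,
$${\rm IAC}_{\rm wc}(\alpha,\gamma)\ge\gamma+\frac2{(1+\alpha)\gamma}\ge\sqrt{\frac8{1+\alpha}} .$$
The upper bound takes this value at $\gamma=\sqrt{2/(1+\alpha)}$.

For fixed $\Phi$, $f$ and $\gamma$, the ACFs converge as $\alpha\uparrow1$, by Appendix B.3. Theorem 1 dominates them uniformly over $\alpha\ge1/2$. So ${\rm IAC}_f$ converges, and all the bounds extend to $\alpha=1$. ∎

### D.2. Proof of Proposition 3

(i) For $f\in\mathbb L_2^0(\Pi)$, the transition operator of the chain is $Kf=Q_0(I-TJ)^{-1}f$. Write $(I-TJ)^{-1}f=e+o$, with $e$ even and $o$ odd. Then $e-TJo=f$, $o=TJe$ and $Kf=Q_0e$. Pairing the first equation with $e$ and applying Lemma 1 gives
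$$\|f\|\,\|Q_0e\|\ge\langle e,f\rangle=\|e\|^2+T^2\|Je\|^2\ge\big(1+\min\{mT^2,\tfrac12\}\big)\|Q_0e\|^2 .$$
Hence $\|Kf\|\le\|f\|/(1+\min\{mT^2,1/2\})$, which is the claim.

(ii) Take the potential $\Phi_\varepsilon$ and the function $f=Q_0H/\sqrt\Lambda$, which has norm one. By the spectral theorem,
$$\langle f,e^{tJ}f\rangle=\int\cos(kt)\,\nu(\mathrm dk)$$
for a probability measure $\nu$ on $\mathbb R$. The atom $\nu(\{0\})$ is the squared norm of the projection of $f$ on the kernel of $J$. This kernel contains $H$, so
$$\nu(\{0\})\ge\frac{\langle f,H\rangle^2}{\|H\|^2}=\frac\Lambda{\Lambda+1/2}.$$

For $\omega\ge1$, the potential $\Phi_\varepsilon(\omega\,\cdot)$ satisfies Assumption 1 with the same $m$ and a larger $M$. For this target, the lag-one correlation of $f(\omega\,\cdot)$ equals $\mathbb E\int\cos(k\omega\tau_1)\,\nu(\mathrm dk)$. We average it over $\omega\in[1,N]$ and let $N\to\infty$. Since $\tau_1>0$, dominated convergence shows that the average tends to $\nu(\{0\})$. The supremum over $\omega$ is therefore at least $\Lambda/(\Lambda+1/2)$. By (13), this tends to $2/3$ as $\varepsilon\to0$. ∎
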